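# A Direct Hardness Proof for Coding Regression Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the inputs of a linear model are stored under a bit budget, it is natural to seek the repetition code that disturbs the predictions least. Mazooji, Sala, Van den Broeck, and Dolecek showed that this problem is NP-hard if bits may be discarded. Their proof uses two reductions, joined by a subset sum problem with a promise. We prove the theorem with one short reduction from the partition problem, by expressing the loss through the discarded features instead of the stored ones. The proof holds for every default value of a discarded bit, including the one value excluded from the original statement.**

***Index Terms*—Channel Coding, Linear Regression, Redundancy Assignment, NP-Hardness.**

## I. Introduction

The features read by a learned model are not equally important, so a storage system with few bits to spend should not treat them equally. It may repeat some features, and it may discard others and substitute a default value α when they are read. Mazooji, Sala, Van den Broeck, and Dolecek [1] formulated this choice for linear regression as an optimization problem, $\hat M_1$. They proved that it is NP-hard for every constant $\alpha \neq 1$ [1, Theorem 1].

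This paper gives a simpler proof. If there is one bit fewer than there are features, then some feature must be discarded. On a constant data point, the prediction survives exactly when the discarded weights cancel. If only one weight is negative, cancelling it means finding a subset of the others with a prescribed sum.

### A. Related work

The closest work is [1], which contains the only earlier proof that we know of. Our argument streamlines that proof and takes its setting from it: the partition problem, a noiseless channel, a prior supported on a constant vector, and a budget one bit short. Section III-B identifies the steps we remove. Later work [2] studies redundancy assignment for naive Bayes classifiers.

Appending a negated target to turn a prescribed sum into a zero sum is a standard device. Zero-sum subsets also appear in a hardness proof for neural network compression [3, Appendix G]. The encoding of exact covers by incidence vectors, which we use only in Section IV, is familiar from Natarajan's work on sparse solutions of linear systems [4].

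Section II defines the problem, and Section III proves the theorem. Section IV gives an independent extension to small weights, and Section V concludes.

## II. Preliminaries

We recall the model of [1]. A data point $\mathbf{x}$ is drawn from a prior and has K integer features $x_i$, each written in binary with bits $x_{ij}$. A linear model with weight vector $\mathbf{a}$ predicts $\mathbf{a}^\mathsf{T}\mathbf{x}$.

A *redundancy assignment* $\mathbf{r}$ stores $r_{ij}$ copies of the bit $x_{ij}$. The copies pass through a binary symmetric channel with crossover probability $\epsilon_{\text{BSC}}$ and are decoded by majority vote, with ties broken at random. If $r_{ij}=0$, the bit is read as a fixed real constant α. Write $\mathbf{x}'$ for the decoded point. Given the feature formats, the weights, the prior, the channel, and a budget N, the problem $\hat M_1$ is

$$\min_{\mathbf{r}}\; L(\mathbf{r}) = \mathbb{E}\,\big|\mathbf{a}^\mathsf{T}(\mathbf{x}-\mathbf{x}')\big|$$

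$$\text{such that:}\quad \sum_{i,j} r_{ij}=N,\qquad r_{ij}\in\{0,1,2,\ldots\}.$$

All features in our instances are single unsigned bits, so we omit the index j. We write $D=\{i : r_i=0\}$ for the set of *discarded* features.

The *partition problem* gives positive integers $b_1,\ldots,b_m$ with sum $S>0$ and asks whether $\sum_{i\in I}b_i=S/2$ for some $I\subseteq\{1,\ldots,m\}$. It is NP-complete [5]. This is the only outside result used in the proof of Theorem 1.

## III. Hardness of Coding Regression Data

### A. Loss from discarded features

A small example shows the mechanism.

**Example 1** *Let $\mathbf{a}=[2\;\;4\;\;6\;\;{-6}]^\mathsf{T}$, $N=3$, and $\epsilon_{\text{BSC}}=\alpha=0$, and let every feature equal 1. The assignment $[0\;\;1\;\;1\;\;1]$ discards only the least influential feature and has loss 2. The assignment $[2\;\;1\;\;0\;\;0]$ discards the two most influential features and has loss 0, because their weights cancel.*

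Deciding whether such a cancellation exists is already hard.

**Theorem 1** *For every fixed $\alpha\in\mathbb{R}$, the problem $\hat M_1$ is NP-hard. It is NP-hard even to decide whether the optimal loss is zero.*

*Proof:* Fix a bit $c\neq\alpha$. Given a partition instance $b_1,\ldots,b_m$, take $m+1$ one-bit features, all equal to c with probability one, and set

$$\mathbf{a}=[\,2b_1\;\;\cdots\;\;2b_m\;\;{-S}\,]^\mathsf{T},\qquad N=m,\qquad \epsilon_{\text{BSC}}=0.$$

This takes polynomial time. A stored feature has no error and a discarded feature has error $c-\alpha\neq0$, so the loss is zero exactly when $\sum_{i\in D}a_i=0$.

Suppose an assignment has zero loss. There are fewer bits than features, so D is nonempty. Its weights sum to zero, so they include the only negative weight, $-S$. The other indices in D therefore satisfy $\sum 2b_i=S$ and give a partition.

Conversely, suppose $\sum_{i\in I}b_i=S/2$. Since $1\le|I|\le m$, we can spend all m bits on the features in I, giving each at least one. The discarded weights sum to $2(S/2)-S=0$, so the loss is zero. ■

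### B. Comparison with the earlier proof

The proof in [1] expresses the loss through the *stored* features. This requires the entire weight vector to sum to zero, which leads to three steps.

1. Two copies of $-S/2$ are appended to the input. This produces an instance of an intermediate problem: given integers promised to sum to zero, find a nonempty proper subset that sums to zero.
2. The intermediate problem is shown to be NP-hard. The equivalence with the partition problem is stated in [1], and checking it means treating subsets with none, one, or both of the appended numbers.
3. In a second reduction, the true and decoded predictions are evaluated separately. Each evaluation uses the promise.

The expression through the *discarded* features is valid for any weight vector. It needs no promise, so the second appended number, the intermediate problem, and the case distinction all disappear. Neither prediction has to be evaluated.

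## IV. A further application and open questions

The partition problem can be solved in pseudo-polynomial time, so both proofs rely on large weights. The same viewpoint shows that large weights are unnecessary when the prior may be supported on several points.

We use *exact cover by 3-sets*. Given a set U of size 3q and three-element subsets $C_1,\ldots,C_m$, this problem asks whether some subfamily contains each element of U exactly once. It is NP-complete [6, Problem SP2]. We may assume $m>q\ge2$, since the other instances can be decided directly.

**Theorem 2** *For every fixed $\alpha\in\mathbb{R}$, the problem $\hat M_1$ is strongly NP-hard.*

*Proof:* Fix a bit $c\ne\alpha$. Take $m+2$ one-bit features and set

$$\mathbf{a}=[\,1\;\;\cdots\;\;1\;\;{-1}\;\;(1-q)\,]^\mathsf{T},\qquad N=m+1,\qquad\epsilon_{\text{BSC}}=0.$$

The prior is uniform on a list of $3q+1$ points. One is the constant point $(c,\ldots,c)$. For each $u\in U$ there is a point whose ith coordinate, for $i\le m$, indicates whether $u\in C_i$, and whose last two coordinates are 1 and 0. The construction takes polynomial time, and all integers in it are polynomially bounded.

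The loss is zero exactly when $\sum_{i\in D}a_i(x_i-\alpha)=0$ at every listed point. At the constant point this says

$$\sum_{i\in D}a_i=0. \tag{1}$$

Given (1), the terms involving α cancel, and the condition at the point of u becomes

$$\big|\{i\in D: i\le m,\ u\in C_i\}\big|=\begin{cases}1,& m+1\in D,\\ 0,& m+1\notin D.\end{cases} \tag{2}$$

Suppose an assignment has zero loss. The budget forces D to be nonempty. If $m+1\notin D$, then (2) gives $D=\{m+2\}$, which violates (1) because $q\geq 2$. Hence $m+1\in D$, and (2) says that the discarded sets form an exact cover.

Conversely, an exact cover consists of q sets. Discard their features and the last two features, and spend the $m+1$ bits on the remaining $m-q\ge1$ features, giving each at least one. Then (1) and (2) hold, so the loss is zero. ■

Like the reduction in [1], both of ours use a noiseless channel and depend on discarding features. They do not determine the complexity at a prescribed positive crossover probability. Nor do they apply to the model $M_1$ of [1], in which every bit must be stored.

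## V. Conclusion

We proved that $\hat M_1$ is NP-hard, for every default value, by one reduction from the partition problem. The simplification comes from accounting for the discarded features: the budget guarantees that there is at least one, and zero loss requires their weights to cancel. The same accounting also gives strong NP-hardness.

## References

[1] K. Mazooji, F. Sala, G. Van den Broeck, and L. Dolecek, "Robust channel coding strategies for machine learning data," in *Proc. 54th Annual Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] F. Sala, S. Kabir, G. Van den Broeck, and L. Dolecek, "Don't fear the bit flips: Optimized coding strategies for binary classification," arXiv:1703.02641, 2017.

[3] M. Farrugia-Roberts, "Proximity to losslessly compressible parameters," arXiv:2306.02834, 2023.

[4] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Computing*, vol. 24, no. 2, pp. 227-234, 1995.

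[5] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, R. E. Miller and J. W. Thatcher, Eds. New York: Plenum, 1972, pp. 85-103.

[6] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. San Francisco: W. H. Freeman, 1979.
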